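# Implicit Lyapunov Control for the Quantum Liouville Equation without Strong Regularity or Full Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implicit Lyapunov control of the quantum Liouville equation has so far required a constant perturbation of the controls that makes the system strongly regular and fully connected. We remove both requirements. We assume that the finite-level system is controllable on the unitary orbit of the target, and that the target is a limit of states that are functions of the Hamiltonian under constant controls tending to zero. We construct a real-analytic, time-invariant feedback of arbitrarily small amplitude that makes the target asymptotically stable. Its Lyapunov function decreases strictly outside the equilibria, and its basin has normalized volume arbitrarily close to one. If those Hamiltonians have simple spectrum, every trajectory converges to one of finitely many equilibria, and almost every trajectory converges to the target. Controllability is always necessary. With one control field, the two assumptions are necessary and sufficient for asymptotic stabilization by a continuous feedback that vanishes at the target.

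## 1. Introduction

Lyapunov control steers a closed quantum system by making a function of the state decrease. It descends from the damping method of Jurdjevic and Quinn (1978). Its main difficulty is that the decrease may stop before the target is reached. The known convergence results for time-invariant laws fall into two groups.

I) In the non-degenerate cases, convergence rests on controllability of the linearized system. Mirrahimi, Rouchon and Turinici (2005) treated the Schrödinger equation, and Altafini (2007) the Liouville equation. Wang and Schirmer (2010) proved almost global convergence to a generic stationary target when the internal Hamiltonian is *strongly regular* (its Bohr frequencies are distinct) and the control Hamiltonian is *fully connected* (it couples every two levels). They also showed that the standard law loses asymptotic stability without these conditions.

II) For the degenerate cases, Beauchard, Coron, Mirrahimi and Rouchon (2007) introduced a perturbation of the control that depends implicitly on the Lyapunov function; see also Zhao *et al.* (2012). Cong, Meng and Liu (2012) extended the method to the Liouville equation with several controls, and Cong, Meng and Kuang (2013) developed it further. Theorem 1 of the 2012 paper gives convergence to a finite set of diagonal states, provided that the *perturbed* system is strongly regular and fully connected.

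A constant perturbation cannot always achieve this. Section 5 contains a controllable three-level system whose levels are equally spaced for every constant control.

This paper replaces the two spectral conditions by controllability, together with a condition on the target: it must be a limit of isolated equilibria of constant controls tending to zero. Theorem 1 then gives an analytic feedback with a strict implicit Lyapunov function, asymptotic stability, an algebraic rate, and a basin of nearly full volume. When the perturbed spectrum is simple, as it is under strong regularity, there are finitely many equilibria and the basin has full volume. Theorem 2 shows that controllability is necessary and that, with one control field, so is the condition on the target.

We keep the implicit perturbation and the imaginary mechanical quantity of the papers in II). The new step is to use the coherences of the state as clocks. Their harmonics drive multi-photon transitions of arbitrary order, and a normal form accounts for the effect of the control on the clocks.

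Several ingredients come from elsewhere. Higher Lie brackets enter Lyapunov designs through the return method of Coron (1994, 2007), which Silveira, Pereira da Silva and Rouchon (2014) applied to quantum systems with time-periodic laws. Generating brackets from independent sets of frequencies is due to Sussmann and Liu (see Liu, 1997). Faubourg and Pomet (2000) deformed weak Lyapunov functions into strict ones under the Jurdjevic–Quinn conditions. Our averaged dynamics is a weighted double bracket flow (Brockett, 1991), and our volume argument is in the spirit of Rantzer (2001).

Section 2 states the problem and the conditions. Section 3 constructs the control laws. Section 4 proves convergence and necessity. Section 5 gives two examples, and Section 6 concludes.

## 2. Description of Problem

Consider the $N$-level system

$$i\dot\rho=[H(u),\rho],\qquad H(u)=H_0+\sum_{k=1}^r u_kH_k ,\tag{1}$$

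with Hermitian $H_k$. The state evolves on the unitary orbit $\mathcal M$ of the target $\rho_f$. We assume that $\mathcal M$ is not a point, and give it the unitarily invariant volume of total mass one.

The objective is a feedback $u(\rho)$ that makes $\rho_f$ asymptotically stable with a large basin. The constant $u(\rho_f)$ can be absorbed into $H_0$, so we require $u(\rho_f)=0$. Since $\mathcal M$ is compact, no continuous feedback gives global asymptotic stability (Bhat & Bernstein, 2000).

Let $\mathfrak g$ be the real Lie algebra generated by $iH_0,\dots,iH_r$. We use the following conditions.

**i)** $[\mathfrak g,\rho_f]$ is the whole tangent space of $\mathcal M$ at $\rho_f$.

**ii)** There are $u^n\to0$ in $\mathbb R^r$ and $\rho^n\to\rho_f$ in $\mathcal M$ such that $\rho^n$ is a function of $H(u^n)$.

**ii′)** Condition ii) holds, and each $H(u^n)$ has simple spectrum.

Condition i) is the rank condition for controllability on $\mathcal M$. It holds whenever $\mathfrak g\supset\mathfrak{su}(N)$. Condition ii) holds for every non-degenerate eigenstate and every Gibbs state of $H_0$. Condition ii′) holds for every stationary target if $H_0$ has simple spectrum.

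Condition ii′) also holds if $H(\gamma\bar u)$ has simple spectrum for small $\gamma>0$ and $\rho_f$ is diagonal in the limiting eigenbasis. Strong regularity and full connectedness imply $\mathfrak g\supset\mathfrak{su}(N)$. For such targets, the hypotheses of Cong, Meng and Liu therefore imply i) and ii′).

## 3. Design of control laws

Assume i) and ii). The controls have the form

$$u_k=a_k(\gamma)+\epsilon w_k+v_k .\tag{2}$$

Here $a(\gamma)$ is the implicit perturbation, $w_k$ is a sum of oscillating *carriers*, and $v_k$ provides the damping. They are written in terms of an auxiliary state $\sigma\in\mathcal M$. At the end of the section, $\sigma$, $\gamma$ and $\epsilon$ become functions of $\rho$.

**The perturbation and the mechanical quantity.** The pairs $(u,\rho)\in\mathbb R^r\times\mathcal M$ for which $\rho$ is a real polynomial of degree less than $N$ in $H(u)$ form a semialgebraic set. By ii) and the curve selection lemma (Bochnak, Coste & Roy, 1998, Proposition 8.1.13), there is an analytic curve $(a(\gamma),\rho_\gamma)$ that equals $(0,\rho_f)$ at $\gamma=0$ and lies in this set for small $\gamma>0$. Under ii′) we also require $H(a(\gamma))$ to have simple spectrum for $\gamma>0$.

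By Rellich's theorem (Kato, 1976, II.6),

$$H(a(\gamma))=U_\gamma\Lambda U_\gamma^\dagger,\qquad \Lambda=\operatorname{diag}(\lambda_1(\gamma),\dots,\lambda_N(\gamma)),$$

with $U_\gamma$ unitary and all entries analytic near $\gamma=0$. Choose the basis so that $U_0=I$, and set $G_k=U_\gamma^\dagger H_kU_\gamma$.

Put $j$ and $l$ in the same *block* if $\lambda_j\equiv\lambda_l$. Under ii′), all blocks have size one. For $\gamma>0$ the state $U_\gamma^\dagger\rho_\gamma U_\gamma$ is scalar on each block. There are finitely many such states in $\mathcal M$, so by continuity it equals $\rho_f$. Let $\mathbb U$ be the group of block-diagonal unitaries and $\mathbb T$ its centre. Both act on $\mathcal M$ by conjugation.

Order the blocks so that the values of $\rho_f$ are non-increasing. Let $P'$ equal $m$ on the $m$-th block, and set

$$P=P'-\rho_f=\operatorname{diag}(p_1,\dots,p_N),\qquad V(\sigma)=\operatorname{tr}P(\sigma-\rho_f).$$

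The $p_j$ increase strictly from block to block. Von Neumann's trace inequality gives $\operatorname{tr}P'(\sigma-\rho_f)\ge0$, and hence

$$V(\sigma)\ge\tfrac12\|\sigma-\rho_f\|^2 .\tag{3}$$

Let $\mathcal B$ be the set of pairs $b=(j,l)$ with $j<l$ in different blocks. Write $z_b=\sigma_{jl}$ and $|z|^2=\sum_b|z_b|^2$. The critical set of $V$ is the set $E=\{z=0\}$ of block-diagonal states. It is a finite union of $\mathbb U$-orbits, one of which is $\{\rho_f\}$.

The set $E$ is also the zero set of the Killing field $-i[P,\sigma]$, whose linearization is invertible in the normal directions. Thus $|z|$ is comparable to the distance from $E$, and $|dV|\le C|z|$.

**Frequencies and orders.** Let $\mathbb F$ be the field of germs of meromorphic functions of $\gamma$ at $0$. A *constant* matrix has entries in $\mathbb F$. Set $\omega_{jl}=\lambda_j-\lambda_l$ and $\Omega=\{\omega_{jl}\}\subset\mathbb F$, so that $0\in\Omega$. For a matrix $F$, let $F^\omega$ be the part formed by the entries with $\omega_{jl}=\omega$.

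We use functions that, after multiplication by a power of $\gamma$, are complex-valued and real-analytic in $(\gamma,\sigma)$ near $\{0\}\times\mathcal M$. Such a function has *order* $m$ if it vanishes on $E$ to order at least $m$ in $\sigma$.

For a Hermitian matrix function $K$, let $X_K$ be the vector field $-i[K,\sigma]$. It acts on functions with $\gamma$ held fixed. Define

$$\mathcal L_KF=iX_KF-[K,F],\qquad \mathcal L=\mathcal L_\Lambda .$$

Note that $(\mathcal L_KF)^\dagger=-\mathcal L_K(F^\dagger)$. A function $f$ has *frequency* $\nu$, a real-valued element of $\mathbb F$, if $X_\Lambda f=-i\nu f$. Two facts will be used for matrices whose entries are finite sums of such functions.

* The operator $\mathcal L$ multiplies the frequency-$\nu$ component of $F_{jl}$ by $\nu-\omega_{jl}$. Let $\langle F\rangle$ be the *resonant part* of $F$, formed by the components with $\nu=\omega_{jl}$. Then $\langle F^\dagger\rangle=\langle F\rangle^\dagger$, and $\mathcal L$ is invertible on matrices with zero resonant part. The resonant projection and this inverse preserve orders, since frequency components are extracted by polynomials in $X_\Lambda$ over $\mathbb F$.
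* Let $D$ be block-diagonal with $\mathbb T$-invariant entries of order $m$. Then $X_D$ commutes with $\mathbb T$, and $\mathcal L_D$ commutes with $\mathcal L$. Both $X_D$ and $\mathcal L_D$ raise orders by $m$, because the generators of $\mathbb U$ are tangent to $E$.

**The carriers.** Let $\mathfrak h$ be the Lie algebra over $\mathbb F$ generated by the $G_k^\mu$, for $1\le k\le r$ and $\mu\in\Omega$. Choose $s$ so that nested brackets with at most $s+1$ factors span $\mathfrak h$, and set $L=2s+1$.

A *word* consists of an integer $0\le m\le s$, control indices $k_0,\dots,k_m$, and an element $\varpi\in\Omega$. Its amplitude is the rational function

$$B(\nu_1,\dots,\nu_m)=\sum_{\pi}\ \sum_{\mu_0+\dots+\mu_m=\varpi}
\frac{[G^{\mu_1}_{k_{\pi(1)}},[\cdots,[G^{\mu_m}_{k_{\pi(m)}},G^{\mu_0}_{k_0}]\cdots]]}{\prod_{l=1}^m\sum_{j=1}^l(\mu_j-\nu_{\pi(j)})},\tag{4}$$

where $\pi$ runs over the permutations of $\{1,\dots,m\}$ and $\mu_j\in\Omega$. Clearly $B=B^\varpi$.

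**Lemma 1:** There is a finite list of words, indexed by $\beta$ and possibly with repetitions, that has the following property. For each $b\in\mathcal B$ and each $\beta$, take an index set $S_{b\beta}$ labelling the $m_\beta$ variables of that word, and let $\mathcal I$ be the disjoint union of these sets. Then there are positive integers $h_n$ such that the frequencies $\nu_n=2h_n\omega_b$, $n\in S_{b\beta}$, satisfy:

(a) for each $b$, the values $B_{b\beta}$ of (4) at $(\nu_n)_{n\in S_{b\beta}}$ are defined and form a basis of $\mathfrak h$;

(b) $\alpha\cdot\nu\notin\Omega-\Omega$ for every $\alpha\in\mathbb Z^{\mathcal I}$ with $0<|\alpha|\le L$, where $|\alpha|=\sum|\alpha_n|$.

**Proof:** Let $\mathcal V\subset\mathfrak h$ be the span of the values of all amplitudes at points with coordinates in $\mathbb F$. Iterated residues of amplitudes lie in $\mathcal V$.

Take the residue of (4) at $\nu_1=\mu_1'$, keeping the other variables indeterminate. Only terms with $\pi(1)=1$ and $\mu_1=\mu_1'$ contribute. Their remaining denominators are $\sum_{j=2}^l(\mu_j-\nu_{\pi(j)})$. Continuing with $\nu_2,\dots,\nu_m$ leaves, up to sign, the single bracket

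$$[G^{\mu'_1}_{k_1},[\cdots,[G^{\mu'_m}_{k_m},G^{\mu'_0}_{k_0}]\cdots]].$$

Every nonzero bracket of this form has $\sum\mu_j'\in\Omega$, and so arises in this way. Hence $\mathcal V=\mathfrak h$. Choose words having values that form a basis.

Now regard the $\nu_n$ as indeterminates. Both conditions, and the non-vanishing of all denominators, hold outside the zero set of a nonzero polynomial over $\mathbb F$. This polynomial remains nonzero after the substitution $\nu_n=2h_n\omega_b$, since $\omega_b\ne0$. It therefore cannot vanish at all tuples of positive integers. □

Write $k_\beta$ and $\varpi_\beta$ for the data $k_0$ and $\varpi$ of word $\beta$. Write $k(n)$ for the control index attached to the variable $\nu_n$. Fix an even integer $d\ge2$ with $d\ge 2h_n$ for all $n$, and define

$$\zeta_n=z_b^{\,d/2+h_n}\,\bar z_b^{\,d/2-h_n}\quad(n\in S_{b\beta}),\qquad
w_k=\sum_{k(n)=k}(\zeta_n+\bar\zeta_n),\qquad W=\sum_kw_kG_k .\tag{5}$$

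The carrier $\zeta_n$ has frequency $\nu_n$ and modulus $|z_b|^d$. For $S\subset\mathcal I$, put $\zeta_S=\prod_{n\in S}\zeta_n$ and $\nu_S=\sum_{n\in S}\nu_n$.

Each $\zeta_n$ transforms under $\mathbb T$ by a character $\chi_n$. We say that a function has *type* $p$ if it is a sum of functions transforming by characters $\prod\chi_n^{\alpha_n}$ with $|\alpha|\le p$. Such a summand has frequency $\alpha\cdot\nu$. Types add under multiplication.

The next lemma says that, up to a change of frame, the carriers only produce block-diagonal level shifts. In that frame the control Hamiltonians acquire the components $B_{b\beta}$. Congruences are between power series in $\epsilon$, modulo $\epsilon^{L+1}$.

**Lemma 2:** There are a skew-Hermitian $A=\sum_{p=1}^L\epsilon^pA_p$ and a Hermitian block-diagonal $D=\sum_{p=1}^L\epsilon^pD_p$ such that

$$e^{-A}(\Lambda+\epsilon W)e^A-ie^{-A}X_{\Lambda+D}\,e^A\equiv\Lambda+D .\tag{6}$$

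The entries of $A_p$ and $D_p$ have order $dp$, those of $A_p$ have type $p$, and those of $D_p$ are $\mathbb T$-invariant.

For a constant matrix $F$, let $J_p(F)$ be the coefficient of $\epsilon^p$ in $e^{-A}Fe^A$. Its entries have type $p$ and order $dp$. For $S=S_{b\beta}$, the frequency-$\nu_S$ component of $J_{m_\beta}(G_{k_\beta})^{\varpi_\beta}$ is $\zeta_SB_{b\beta}$.

**Proof:** The coefficient of $\epsilon^p$ on the left of (6) is $F_p-\mathcal LA_p$, where $F_p$ is Hermitian and involves only $\Lambda$, $W$ and the earlier coefficients. By induction its entries have type $p$ and order $dp$. Set

$$D_p=\langle F_p\rangle,\qquad A_p=\mathcal L^{-1}(F_p-D_p).$$

A resonant component satisfies $\alpha\cdot\nu=\omega_{jl}$ with $|\alpha|\le L$. By Lemma 1(b), $\alpha=0$, and then $\omega_{jl}=0$. So $D_p$ is block-diagonal with invariant entries, and the induction continues. The type and order of $J_p$ follow.

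From (6),

$$\mathcal L_{\Lambda+D}(e^{-A}Fe^A)\equiv-e^{-A}[\Lambda+\epsilon W,F]e^A .\tag{7}$$

For $|S|=p\le s$, let $J_S(F)$ be the frequency-$\nu_S$ component of $J_p(F)$. By Lemma 1(b), the equation $\alpha\cdot\nu=\nu_S$ with $|\alpha|\le s$ forces $\alpha$ to be the indicator $1_S$.

Take the frequency-$\nu_S$ component of the coefficient of $\epsilon^p$ in (7). The terms $\mathcal L_{D_l}J_{p-l}(F)$ have type less than $p$, and do not contribute. Of the terms in $W$, only the $\zeta_n$ with $n\in S$ contribute. For $F=F^\mu$ we obtain

$$(\varpi-\mu-\nu_S)\,J_S(F)^\varpi=\sum_{n\in S}\zeta_n\,J_{S\setminus\{n\}}([G_{k(n)},F])^\varpi .$$

Split each $G_k$ into its parts $G_k^\mu$ and iterate down to $J_\emptyset(F)=F$. The result is $\zeta_S$ times (4). □

**The damping.** Controllability is used through the following observation.

**Lemma 3:** Suppose that a subalgebra $\mathfrak g\subset\mathfrak u(N)$ satisfies i), and let $\mathfrak g'=[\mathfrak g,\mathfrak g]$. Then $[\mathfrak g',\sigma]$ is the whole tangent space at every $\sigma\in\mathcal M$.

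**Proof:** The connected group with Lie algebra $\mathfrak g$ acts by isometries and has an open orbit. Such an orbit is also closed, so the action is transitive. A central element of $\mathfrak g$ commutes with some state of $\mathcal M$, as one sees by diagonalizing it. By transitivity it commutes with all of them. Finally, $\mathfrak g$ is the sum of its centre and $\mathfrak g'$. □

For a parameter $\theta\ge0$, define the vector field $\mathcal Z=X_{Z^0}$ by

$$Z^0_{jl}=i\,e^{\theta x_{jl}}(p_l-p_j)\sigma_{jl},\qquad x_{jl}=(p_j-p_l)(\sigma_{jj}-\sigma_{ll}).$$

It commutes with $\mathbb T$, vanishes on $E$, and satisfies

$$\mathcal ZV=-\sum_{j,l}e^{\theta x_{jl}}(p_j-p_l)^2|\sigma_{jl}|^2\le-c|z|^2 .\tag{8}$$

The parameter $\theta$ is chosen in Section 4. The integers $d$ and $L$ do not depend on it.

By Lemma 3, the equation $-i[Z,\sigma]=\mathcal Z(\sigma)$ has solutions $Z\in iU_\gamma^\dagger\mathfrak g'U_\gamma$. Let $Z(\gamma,\sigma)$ be the solution of least Hilbert–Schmidt norm. It vanishes on $E$, and it is analytic because the linear system has constant rank. Conjugation by $e^{-it\Lambda}\in\mathbb T$ preserves the norm and the space $U_\gamma^\dagger\mathfrak g'U_\gamma$. By uniqueness, $Z$ is equivariant under this conjugation. Hence $Z_{jl}$ has frequency $\omega_{jl}$.

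The Lie algebra $\mathbb F\Lambda+\mathfrak h$ contains $U_\gamma^\dagger H_kU_\gamma$ for $0\le k\le r$, and all its brackets lie in $\mathfrak h$. Thus $U_\gamma^\dagger\mathfrak g'U_\gamma\subset\mathfrak h$. For each $b$, Lemma 1(a) gives

$$Z=\sum_\beta f_{b\beta}B_{b\beta}.$$

Each $f_{b\beta}$ is an $\mathbb F$-linear combination of the entries of $Z^{\varpi_\beta}$, so it has frequency $\varpi_\beta$. Define

$$v_k=\operatorname{Re}\sum_{b\in\mathcal B}\ \sum_{\beta:\,k_\beta=k}\epsilon^{L-m_\beta}\,|z_b|^{d(L-2m_\beta)}\,\bar\zeta_{S_{b\beta}}\,f_{b\beta},\tag{9}$$

and put

$$q=\sum_b|z_b|^{dL},\qquad K=\Lambda+D+\epsilon^LqZ .$$

The polynomial $q$ is comparable to $|z|^{dL}$.

**Lemma 4:** There is a skew-Hermitian $A'=\sum_{p=s+1}^L\epsilon^pA'_p$ such that, with $Y=e^Ae^{A'}$,

$$\mathcal R:=Y^\dagger\Big(\Lambda+\epsilon W+\sum_kv_kG_k\Big)Y-iY^\dagger X_KY-K\equiv0 .\tag{10}$$

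For every $p$, the coefficient of $\epsilon^p$ in $\mathcal R$ has order $dp$.

**Proof:** Let $Q=\sum_kv_ke^{-A}G_ke^A=\sum_{p\ge s+1}\epsilon^pQ_p$. The entries of $Q_p$ have order $dp$. We first show that

$$\langle Q\rangle\equiv\epsilon^LqZ .\tag{11}$$

Take one summand of (9), before the real part is taken, and write $S=S_{b\beta}$ and $m=m_\beta$. Multiply it by $\epsilon^pJ_p(G_{k_\beta})$ with $p\le m$. The entries of the product have frequencies $\varpi_\beta+(\alpha-1_S)\cdot\nu$ with $|\alpha|\le p$.

By Lemma 1(b), resonance in entry $(j,l)$ requires $\alpha=1_S$ and $\omega_{jl}=\varpi_\beta$. In particular, it requires $p=m$. By Lemma 2, the resonant part is

$$\epsilon^L|z_b|^{d(L-2m)}|\zeta_S|^2f_{b\beta}B_{b\beta}=\epsilon^L|z_b|^{dL}f_{b\beta}B_{b\beta}.$$

These terms sum to $\epsilon^LqZ$. The conjugate summands give the adjoint of this matrix, which is the same matrix. This proves (11).

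Now define recursively

$$A'_p=\mathcal L^{-1}\Big(Q_p-\langle Q_p\rangle-\sum_{l\ge1}\mathcal L_{D_l}A'_{p-l}\Big).$$

The expression in parentheses is Hermitian. It has zero resonant part, since $\mathcal L_{D_l}$ commutes with $\mathcal L$. So $A'_p$ is well defined, skew-Hermitian and of order $dp$.

Terms at least quadratic in $A'$ and $Q$ are divisible by $\epsilon^{2s+2}=\epsilon^{L+1}$, and so is $\epsilon^LX_{qZ}Y$. By (6) and (11),

$$\mathcal R\equiv Q-\mathcal L_{\Lambda+D}A'-\epsilon^LqZ\equiv0 .$$

The last assertion follows by adding orders, since $X_{qZ}=q\mathcal Z$ raises orders by $dL$. □

**The feedback.** Choose an integer $\ell\ge0$ such that multiplication by $\gamma^\ell$ removes the poles of the finitely many coefficients of $A$, $A'$, $D$ and $v_k$. Write $\epsilon=\gamma^\ell\epsilon'$. All the objects above become analytic in $(\epsilon',\gamma,\sigma)$, and $\mathcal R$ is divisible by $(\epsilon')^{L+1}$. Set

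$$\epsilon'=\gamma^{\ell L+1},\qquad \kappa=L(\ell L+\ell+1).$$

Then $\epsilon^L=\gamma^\kappa$ and $\mathcal R=\gamma^{\kappa+1}\mathcal R'$, where $\mathcal R'$ is analytic and has order $dL+1$.

Formula (2) now defines an analytic function $\hat u(\gamma,\sigma)$ with $\hat u(0,\sigma)=0$. The unitary $T=U_\gamma Y$ is analytic, and $T(0,\sigma)=I$. For a small gain $\delta>0$, put

$$\Psi(\gamma,\sigma)=T\sigma T^\dagger,\qquad \gamma=\delta V(\sigma),\qquad \Phi(\sigma)=\Psi(\delta V(\sigma),\sigma).$$

As $\delta\to0$, the map $\Phi:\mathcal M\to\mathcal M$ tends to the identity with all derivatives. For small $\delta$ it is therefore an analytic diffeomorphism, and it fixes $\rho_f$. The feedback and the Lyapunov function are

$$u^\delta(\rho)=\hat u(\delta V(\sigma),\sigma),\qquad V^\delta(\rho)=V(\sigma),\qquad \sigma=\Phi^{-1}(\rho).\tag{12}$$

Thus $V^\delta(\rho)=\operatorname{tr}(TPT^\dagger\rho)-\operatorname{tr}(P\rho_f)$. Up to a constant, it is the average of the implicitly defined mechanical quantity $TPT^\dagger$.

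## 4. Convergence analysis

**Theorem 1:** Suppose that (1) satisfies i) and ii). For a suitable $\theta$ and all small $\delta>0$, the feedback (12) is real-analytic on $\mathcal M$ and vanishes at $\rho_f$. It tends to zero with all derivatives as $\delta\to0$. Moreover:

(a) $V^\delta>0$ except at $\rho_f$, and $\dot V^\delta<0$ except at the closed-loop equilibria. Every trajectory approaches the set of equilibria.

(b) The target is asymptotically stable. Every trajectory in its basin satisfies $\|\rho(t)-\rho_f\|=O(t^{-1/(2\kappa+dL)})$.

(c) The volume of the basin tends to one as $\delta\to0$.

(d) If ii′) holds, there are exactly $N!/\prod_jN_j!$ equilibria, where the $N_j$ are the eigenvalue multiplicities of $\rho_f$. Every trajectory converges to one of them. The basin of $\rho_f$ is open, dense and of full volume.

**Proof:** We begin with the closed loop in the variable $\sigma$.

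**Proposition 1:** The state $\sigma=\Phi^{-1}(\rho)$ follows the vector field

$$X=X_{\Lambda+D}+\gamma^\kappa\,(q\mathcal Z+\delta R),\qquad\gamma=\delta V(\sigma).\tag{13}$$

Here $|R|\le C|z|^{dL+1}$ and $|\operatorname{div}R|\le C|z|^{dL}$, with $C$ independent of small $\delta$.

**Proof:** Equation (10) reads $T^\dagger H(\hat u)T=K+iY^\dagger X_KY+\mathcal R$. Hence

$$-i[H(\hat u),\Psi]=\partial_\sigma\Psi\cdot X_K-iT[\mathcal R,\sigma]T^\dagger .$$

By the chain rule,

$$d\Phi\cdot X_K=\partial_\sigma\Psi\cdot X_K+\delta\,(X_KV)\,\partial_\gamma\Psi .$$

Since $\Lambda+D$ commutes with $P$, we have $X_KV=\gamma^\kappa q\,\mathcal ZV$. Since $\mathcal R=\delta V\gamma^\kappa\mathcal R'$, we obtain (13) with

$$R=-(d\Phi)^{-1}\big(iV\,T[\mathcal R',\sigma]T^\dagger+q\,(\mathcal ZV)\,\partial_\gamma\Psi\big).$$

This field is jointly analytic in $(\delta,\sigma)$ near $\delta=0$, and it vanishes on $E$ to order $dL+1$. The bounds follow by compactness. □

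*Parts (a) and (b).* By (8), (13) and $|dV|\le C|z|$, for small $\delta$ we have

$$XV\le-c\,\gamma^\kappa|z|^{dL+2}.\tag{14}$$

The right side is negative outside $E$, and $X$ vanishes on $E$. So the equilibria are exactly the points of $\Phi(E)$, and LaSalle's principle gives (a).

Let $V_1>0$ be the minimum of $V$ on $E\setminus\{\rho_f\}$. By (3) and (14), the target is stable and attracts $\{V<V_1\}$. Near $\rho_f$ we have $V\le C|z|^2$, and therefore

$$\dot V\le-c\,\delta^\kappa V^{\kappa+dL/2+1}.$$

Integrating and using (3) gives the rate.

*The other diagonal states.* Let $\sigma_*\ne\rho_f$ be a diagonal state. Its entries are not in non-increasing order across the blocks, since otherwise it would equal $\rho_f$. Hence $x_b(\sigma_*)>0$ for some $b\in\mathcal B$. From the definition of $Z^0$,

$$\mathcal Zz_b=y_bz_b+O(\|\sigma-\sigma_*\|^2),\qquad y_b=x_b(\sigma_*)\,e^{\theta x_b(\sigma_*)}.\tag{15}$$

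The entries $\sigma_{jl}$ with $j<l$ and $(\sigma_*)_{jj}\ne(\sigma_*)_{ll}$ are local coordinates at $\sigma_*$. So the linearization of $\mathcal Z$ there has a positive eigenvalue.

*Part (c).* Under ii′) this follows from (d). Otherwise take $\theta=0$. Then $\mathcal Z=[[\sigma,P],\sigma]$ commutes with $\mathbb U$. It is the negative gradient of the analytic function $V$ in the normal metric, so each of its trajectories converges to a point of $E$.

Every point of $E\setminus\{\rho_f\}$ is $\mathbb U$-conjugate to some $\sigma_*$, and therefore has an unstable direction. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), the trajectories converging to such points lie in countably many submanifolds of positive codimension. The basin of $\rho_f$ for $\mathcal Z$ thus has full volume.

Fix a compact subset $\Gamma$ of this basin. It suffices to show that $X$ attracts $\Gamma$ to $\rho_f$ for small $\delta$. Choose a time $\tau_1$ at which the flow of $\mathcal Z$ has carried $\Gamma$ into $\{V<V_1/2\}$. Up to that time, these trajectories stay a positive distance from $E\setminus\{\rho_f\}$.

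Let $\sigma(t)$ be a trajectory of $X$ starting in $\Gamma\setminus\{\rho_f\}$. Along it, solve $i\dot g=(\Lambda+D)g$ with $g(0)=I$, so that $g(t)\in\mathbb U$. Put $\tilde\sigma=g^\dagger\sigma g$ and $\tau=\int_0^t\gamma^\kappa q\,dt'$. By Proposition 1,

$$d\tilde\sigma/d\tau=\mathcal Z(\tilde\sigma)+O(\delta).$$

By Gronwall's inequality, $\tilde\sigma$ stays within $C_\Gamma\delta$ of the trajectory of $\mathcal Z$ as long as $\tau\le\tau_1$.

If $\tau$ reaches $\tau_1$, then $V<V_1$ at that moment, and $\sigma(t)\to\rho_f$. If it never does, then $\sigma(t)$ stays away from the $\mathbb U$-invariant set $E\setminus\{\rho_f\}$ for all $t$. Part (a) again gives $\sigma(t)\to\rho_f$. Since $\Phi$ tends to the identity in $C^1$, (c) follows.

*Part (d).* Now $E$ is the finite set of diagonal states, which gives the count. Limit sets are connected, so every trajectory converges. Let $x_*$ be the least positive value taken by the $x_b$ on $E$, and choose

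$$\theta=(N^2+dL)/x_* .$$

We claim that $\operatorname{div}X\ge0$ near each $\sigma_*\ne\rho_f$. The field $X_{\Lambda+D}$ is a combination of the generators of $\mathbb T$. Its coefficients are $\mathbb T$-invariant, also after the substitution $\gamma=\delta V$. It is therefore divergence-free, and

$$\operatorname{div}X=\gamma^\kappa\big(q\operatorname{div}\mathcal Z+\mathcal Zq+\delta\operatorname{div}R\big)+\kappa\,XV/V .$$

In (15), every $y_b$ is at least $-1/\theta$, and one of them is at least $x_*$. Consequently

$$\operatorname{div}\mathcal Z(\sigma_*)=2\sum_by_b\ge2x_*-\frac{N^2}{\theta},\qquad
\mathcal Zq\ge-\frac{dL}{\theta}\,q-C|z|^{dL+1}.$$

Also $XV/V=O(\gamma^\kappa|z|^{dL+2})$ near $\sigma_*$, because $V(\sigma_*)>0$. Altogether,

$$\operatorname{div}X\ge\gamma^\kappa q\,(x_*-C\delta-C|z|).$$

For small $\delta$, this is non-negative on a closed ball $\mathcal N$ about $\sigma_*$ that contains no other equilibrium.

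Let $\varphi_t$ be the flow of $X$, and let $\mathcal S$ be the compact set of points whose forward orbit stays in $\mathcal N$. By Liouville's formula, $\operatorname{vol}\varphi_t(\mathcal S)\ge\operatorname{vol}\mathcal S$ for $t\ge0$.

The sets $\varphi_t(\mathcal S)$ decrease with $t$, and their intersection consists of complete orbits in $\mathcal N$. Such an orbit tends to $\sigma_*$ in both time directions, so by (14) it is the point $\sigma_*$. Hence $\operatorname{vol}\mathcal S=0$.

Every point attracted to $\sigma_*$ lies in $\bigcup_{n\in\mathbb N}\varphi_{-n}(\mathcal S)$, which is a null set. The basin of $\rho_f$ therefore has full volume, and so is dense. It is open by (b). □

We now show that the conditions are forced by the problem itself.

**Theorem 2:** (a) For any $r$, if every state in a set of positive volume can be driven asymptotically to $\rho_f$ by some locally integrable control, then i) holds.

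(b) Let $r=1$. There is a continuous feedback with $u(\rho_f)=0$ that makes $\rho_f$ locally asymptotically stable if and only if i) and ii) hold.

**Proof:** (a) Let $\bar G\subset U(N)$ be the closure of the connected group with Lie algebra $\mathfrak g$. Trajectories stay in $\bar G$-orbits, which are compact submanifolds. The orbit of $\rho_f$ therefore has positive volume, and so has full dimension.

Apply Lemma 3 to the Lie algebra $\bar{\mathfrak g}$ of $\bar G$. A connected Lie subgroup and its closure have the same derived algebra. Thus $[\bar{\mathfrak g},\bar{\mathfrak g}]\subset\mathfrak g$, and i) follows.

(b) By Theorem 1 and part (a), only the necessity of ii) remains. We use the following classical fact. An asymptotically stable equilibrium of a continuous vector field is an isolated zero of index $\pm1$ (Krasnosel'skii & Zabreiko, 1984; Coron, 2007, Section 11.1).

Suppose that $u$ stabilizes $\rho_f$ and that ii) fails. Apply Rellich's theorem to $H(\gamma)=H_0+\gamma H_1$, and define $U_\gamma$ and the blocks as in Section 3. For small $\gamma\neq0$, different blocks carry different eigenvalues. Near $o=(0,\rho_f)$, the set

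$$\Sigma=\{(\gamma,\rho)\in\mathbb R\times\mathcal M:[H(\gamma),\rho]=0\}$$

is therefore the union of

$$\Sigma_0=\{0\}\times E_0\qquad\text{and}\qquad\Sigma_1=\{(\gamma,U_\gamma\sigma U_\gamma^\dagger):\sigma\in E_1\}.$$

Here $E_0$ is the orbit of $\rho_f$ under the unitaries commuting with $H_0$. The set $E_1\subset E_0$ is the $\mathbb U$-orbit of $\rho_f$ if $\rho_f$ is block-diagonal, and is empty otherwise.

If $E_0$ were a point, $\rho_f$ would be a function of $H_0$. If $E_1$ were a point, $U_\gamma\rho_fU_\gamma^\dagger$ would be a function of $H(\gamma)$ for small $\gamma\ne0$. Either case gives ii). These orbits are products of complex flag manifolds. Hence $\dim E_0\ge2$, and $E_1$ is empty or has dimension at least $2$.

Consider $h(\gamma,\rho)=u(\rho)-\gamma$ on $\Sigma$. A zero of $h$ gives a closed-loop equilibrium, so $o$ is an isolated zero. Small punctured balls about $o$ in $\Sigma_0$ and in $\Sigma_1$ are connected, so $h$ has a constant sign on each. If $\Sigma_1$ is nonempty, the two punctured balls meet along $\{0\}\times E_1$, and the signs agree.

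Suppose that $h\ge0$ near $o$ in $\Sigma$; the other case is symmetric. For small $\eta>0$, the feedback $u+\eta$ has no equilibrium in a fixed small ball about $\rho_f$. Indeed, an equilibrium $\rho$ would give a point $(u(\rho)+\eta,\rho)\in\Sigma$ near $o$ at which $h=-\eta$.

Thus the closed-loop field is a uniform limit, on this ball, of fields without zeros. Its index at $\rho_f$ is zero, which is a contradiction. □

In particular, for any number of controls and any target satisfying ii), controllability on $\mathcal M$ is equivalent to asymptotic stabilizability by analytic time-invariant feedback.

## 5. Examples

Both examples have $N=3$ and $r=1$. We write $e_{jl}$ for the matrix units.

**A degeneracy that no constant perturbation removes.** Let

$$H_0=\begin{bmatrix}1&0&0\\0&0&0\\0&0&-1\end{bmatrix},\qquad H_1=\begin{bmatrix}0&1&i\\1&0&1\\-i&1&0\end{bmatrix}.$$

The eigenvalues of $H(u)$ are $0$ and $\pm\sqrt{1+3u^2}$, so strong regularity fails for every $u$.

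Splitting $H_1$ into eigenvectors of $\operatorname{ad}H_0$ shows that the complexification of $\mathfrak g$ contains $e_{12}+e_{23}$, $e_{13}$ and their adjoints. It also contains $[e_{13},e_{21}+e_{32}]=e_{12}-e_{23}$. Hence $\mathfrak g=\mathfrak{su}(3)$, and Theorem 1(d) applies to every non-scalar diagonal target.

If the target has three distinct eigenvalues, the linearized system has two modes of equal frequency and only one input. It then has an uncontrollable imaginary eigenvalue. So no $C^1$ feedback gives exponential stability, and Theorem 1 cannot be strengthened in that direction.

**A stationary target that cannot be stabilized.** Let

$$H_0=\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix},\qquad H_1=\begin{bmatrix}1&0&1\\0&-1&1\\1&1&0\end{bmatrix}.$$

Up to $O(\gamma^2)$, the eigenvalues of $H(\gamma)$ are $\gamma$, $-\gamma$ and $1$. The eigenvectors $\phi_j$ tend to the coordinate vectors. For $\gamma\ne0$, no eigenvector has zero third component, and

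$$\gamma\langle\phi_j|H_1|\phi_l\rangle=-\overline{\phi_j(3)}\,\phi_l(3)\ne0\qquad(j\ne l).$$

The perturbed system is thus strongly regular and fully connected for small $\gamma\ne0$, and it is controllable. Every non-scalar diagonal target is covered by Theorem 1(d).

Now take the pure target with vector $(1,1,0)/\sqrt2$. It commutes with $H_0$ but not with $H_1$, so any stabilizing feedback must vanish there. It is neither diagonal nor a function of $H_0$, so ii) fails. By Theorem 2, no continuous feedback makes it asymptotically stable. A restriction on the target is therefore needed even under the earlier spectral hypotheses.

## 6. Conclusion

Under controllability and condition ii), an implicit Lyapunov feedback asymptotically stabilizes the target, whatever the Bohr frequencies and the coupling pattern. With one control field, these two conditions characterize stabilizability by continuous feedback vanishing at the target. Under ii′), the closed loop has finitely many equilibria and the target attracts almost every state.

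Three limitations remain.

1. When ii) holds but ii′) fails, we obtain basins of volume arbitrarily close to one, but have not proved full volume.
2. For $r\ge2$, condition ii) is not necessary. A qubit with $H_0=0$ and the Pauli $x$ and $y$ controls violates it at the poles, yet is locally stabilizable there.
3. The degrees and the decay exponent produced by the construction have not been optimized, and convergence may be very slow.
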